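# The cost of removing crossings in additive quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The increasing rearrangement removes the crossings of estimated quantile surfaces without increasing any $L^p$ error, but it destroys additivity. We ask what a correction can guarantee if it has to return additive surfaces. Consider $d\ge 2$ covariates on the unit cube and targets whose interquantile ranges vary over the cube by at most the factor $1/\gamma$. We prove that some correction inflates $m$ given $L^p$ errors by a bounded factor if and only if $\gamma\ge 1-1/\min\{m,d\}$. In particular, on the full model no correction is stable in two different $L^p$ norms. For a single $p<\infty$ the best factor on the full model is Franchetti's constant, which exceeds one unless $p=2$. On a grid of $N$ equally weighted levels the best factor valid for all $p$ has order $dN$, and for $d=2$ the best factor for two exponents $p<q$ has order $N^{(q-p)/(q+p)}$. All factors refer to the worst case over the initial estimate and the target.

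Keywords and Phrases: additive models, quantile crossing, increasing rearrangement, marginal effects, shape constraints

## 1 Introduction

Additivity is a standard way to avoid the curse of dimensionality in nonparametric quantile regression. One assumes that the conditional $\alpha$-quantile of the response given $\mathbf x=(x_1,\dots,x_d)^T$ has the form

$$Q(\alpha|\mathbf x)=Q_0(\alpha)+\sum_{k=1}^d Q_k(\alpha|x_k),\qquad \alpha\in(0,1), \tag{1.1}$$

and the components can then be estimated at one-dimensional rates [see De Gooijer and Zerom (2003), Horowitz and Lee (2005) or Lee, Mammen and Park (2010)]. The estimates need not be increasing in $\alpha$. Dette and Scheder (2007) combined rearrangements with marginal integration and obtained non-crossing estimates of the marginal effects $Q_0+Q_k$. However, a surface assembled from non-crossing marginal effects may still cross [see Example 2.1].

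If additivity is not required, the problem has a very satisfactory solution. One rearranges the estimate with respect to $\alpha$ at each $\mathbf x$ [see Chernozhukov, Fernández-Val and Galichon (2010), and Dette and Volgushev (2008) for a related construction]. Whatever the estimate and the target are, this increases none of the $L^p$ errors, $1\le p\le\infty$, and the same is true of isotonization [see Chernozhukov, Fernández-Val and Galichon (2009)]. Chen, Chernozhukov, Fernández-Val, Kostyshak and Luo (2021) obtained such a guarantee in the supremum norm when monotonicity is combined with convexity or quasi-convexity. Within a linear or additive model one usually imposes constraints on the fit or uses a least squares projection [see Bondell, Reich and Wang (2010) and Mammen, Marron, Turlach and Wand (2001)]. The general guarantee for the projection concerns only the $L^2$ error.

This paper asks whether the additive model has a rearrangement of its own. We look for a map $T$ which turns every additive estimate $f$ into an additive non-crossing estimate and satisfies

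$$\|Tf-Q\|_p\le C\,\|f-Q\|_p \tag{1.2}$$

for the additive targets $Q$ and the exponents $p$ of interest. To our knowledge the question has not been studied.

For $d\ge2$ the answer differs sharply from the case of one covariate. No map satisfies (1.2) for all targets and two different exponents, however large $C$ is. In particular, there are estimates and targets whose uniform distance tends to zero, but no longer does so after the least squares projection.

The obstruction is heteroscedasticity, and we determine exactly how much of it can be tolerated. Two exponents can be served if and only if the permitted ratio between interquantile ranges at different covariate values is at most $2$. All exponents can be served if and only if it is at most $d/(d-1)$. In the latter case it suffices to rearrange separately the $d$ summands in the representation used by Dette and Scheder (2007).

Section 2 introduces the setting. Section 3 states the threshold and the best constant for a single exponent. In Section 4 we consider finitely many quantile levels, give an explicit correction, and show that its factor has the optimal order. All proofs are deferred to Section 5.

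## 2 Rearrangements and additive corrections

Throughout, $d\ge2$, and $\|\cdot\|_p$ is the norm of $L^p((0,1)\times[0,1]^d)$ with respect to Lebesgue measure, where the value $\infty$ is allowed. Functions which agree almost everywhere are identified, and "increasing" means non-decreasing in $\alpha$.

Let $\mathcal A$ be the space of integrable functions

$$f(\alpha|\mathbf x)=f_0(\alpha)+\sum_{k=1}^d f_k(\alpha|x_k),\qquad \int_0^1 f_k(\alpha|x_k)\,dx_k=0 .$$

Integrating out all covariates except $x_k$ gives the marginal effect $M_kf=f_0+f_k$. The function is recovered from its marginal effects by

$$f=\sum_{k=1}^d S_kf,\qquad S_kf=M_kf-\Big(1-\frac1d\Big)f_0, \tag{2.1}$$

which is the population version of formula (2.10) in Dette and Scheder (2007). Jensen's inequality yields

$$\|f_0\|_p\le\|M_kf\|_p\le\|f\|_p,\qquad \|f_k\|_p\le2\|f\|_p,\qquad \|S_kf\|_p\le\Big(2-\frac1d\Big)\|f\|_p . \tag{2.2}$$

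The increasing elements of $\mathcal A$ form a convex cone $\mathcal M$, which is closed in $L^1$. A *correction* is an arbitrary map $T:\mathcal A\to\mathcal M$.

We write $g^*$ for the increasing rearrangement of $g$ with respect to $\alpha$. Thus $g^*(\cdot|\mathbf x)$ is the quantile function of $g(U|\mathbf x)$, where $U$ is uniform on $(0,1)$. For every increasing $G$,

$$\|g^*-G\|_p\le\|g-G\|_p,\qquad 1\le p\le\infty \tag{2.3}$$

[see Lorentz (1953) and Proposition 1 in Chernozhukov, Fernández-Val and Galichon (2009); unbounded functions are covered by truncation].

**Example 2.1.** Let $f(\alpha|\mathbf x)=(\alpha-\frac12)(x_1+x_2-\frac13)$. Both marginal effects $(\alpha-\frac12)(x_k+\frac16)$ are strictly increasing, but $f$ decreases in $\alpha$ where $x_1+x_2<\frac13$. Its rearrangement $(\alpha-\frac12)|x_1+x_2-\frac13|$ is not additive.

The following elementary lemma is the additive counterpart of known descriptions of non-crossing quantile planes [see Bondell, Reich and Wang (2010) and Yang and Tokdar (2017)].

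**Lemma 2.1.** *For every $Q\in\mathcal M$ there are increasing integrable functions $\lambda_1,\dots,\lambda_d$ of $\alpha$ with $\sum_k\lambda_k=Q_0$ such that each $Q_k+\lambda_k$ is increasing.*

If the right allocation of $Q_0$ to the coordinates were known, one could therefore rearrange one summand at a time. The difficulty is that the allocation has to be read from $f$, and different norms may suggest incompatible allocations.

To measure heteroscedasticity, let $\gamma\in[0,1]$ and denote by $\mathcal M_\gamma$ the set of all $Q\in\mathcal M$ with

$$Q(\beta|\mathbf x)-Q(\alpha|\mathbf x)\ \ge\ \gamma\,\{Q(\beta|\mathbf x')-Q(\alpha|\mathbf x')\}\qquad(\alpha<\beta;\ \mathbf x,\mathbf x'\in[0,1]^d). \tag{2.4}$$

Then $\mathcal M_0=\mathcal M$, and $\mathcal M_1$ is the additive location model. In a location-scale model with additive scale function $\sigma$, condition (2.4) means $\inf\sigma\ge\gamma\sup\sigma$.

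For a nonempty set $P\subset[1,\infty]$, let $C_\gamma(P)$ be the infimum of all $C$ for which some correction satisfies (1.2) for all $f\in\mathcal A$, $Q\in\mathcal M_\gamma$ and $p\in P$. The correction may depend on $\gamma$ and $P$, and its values need not lie in $\mathcal M_\gamma$.

## 3 Error bounds

Our main result decides when this constant is finite.

**Theorem 3.1.** *Let $d\ge2$, $\gamma\in[0,1]$ and $m=\min\{|P|,d\}$.*

*(a) If $\gamma\ge1-1/m$, then $C_\gamma(P)\le12d+7$. If $\gamma\ge1-1/d$, the correction*

$$Tf=\sum_{k=1}^d\Big(M_kf-\Big(1-\frac1d\Big)f_0\Big)^{*} \tag{3.1}$$

*satisfies (1.2) with $C=2d-1$ for all $Q\in\mathcal M_\gamma$ and all $p\in[1,\infty]$.*

*(b) If $\gamma<1-1/m$, then $C_\gamma(P)=\infty$. This remains true if (1.2) is required only for infinitely differentiable $f$ and $Q$ such that $Q$ and all marginal effects of $f$ are strictly increasing.*

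The threshold depends on the number of exponents and not on their values. It is the same for $\{2,2.01\}$ as for $\{1,\infty\}$. The proof also yields the following statement, which applies in particular to the least squares projection onto $\mathcal M$.

**Corollary 3.1.** *Let $\gamma<1/2$, and suppose that a correction $T$ satisfies (1.2) on $\mathcal M_\gamma$ for some $p<\infty$ and some $C<\infty$. Then there are smooth, uniformly bounded $f^n\in\mathcal A$ and $Q^n\in\mathcal M_\gamma$, with $\partial_\alpha Q^n$ uniformly bounded away from $0$ and $\infty$, such that*

$$\|f^n-Q^n\|_\infty\to0\qquad\text{and}\qquad\liminf_{n\to\infty}\|Tf^n-Q^n\|_\infty>0 .$$

We next determine the best constant for one exponent on the full model. Put $\Lambda_1=\Lambda_\infty=2$ and, for $1<p<\infty$,

$$\Lambda_p=\max_{0\le t\le1}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}\big(t^{1/(p-1)}+(1-t)^{1/(p-1)}\big)^{1-1/p}.$$

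On every probability space one has

$$\|W-EW\|_{L^p}\le\Lambda_p\|W\|_{L^p}, \tag{3.2}$$

and the constant is sharp on $[0,1]$ [see Franchetti (1990), Móri (2009) and the account in Shargorodsky and Sharia (2020)]. We have $\Lambda_p=1$ only for $p=2$, and for example $\Lambda_4=1.2115\ldots$

Since the marginal effects are often the objects of interest, we also consider the loss

$$|f|_p=\Big(\sum_{k=1}^d\|M_kf\|_p^p\Big)^{1/p},\qquad |f|_\infty=\max_k\|M_kf\|_\infty .$$

By (2.1) and (2.2) it is equivalent to $\|f\|_p$ for fixed $d$. Let $\bar C(p)$ be defined like $C_0(\{p\})$, with this loss on both sides of (1.2).

**Theorem 3.2.** *For every $d\ge2$,*

$$C_0(\{p\})=\Lambda_p\quad(1\le p<\infty),\qquad \bar C(p)=\Lambda_p\quad(1\le p\le\infty).$$

*For $1<p<\infty$ these values are attained by the nearest point of $\mathcal M$ in the respective loss. Moreover,*

$$\max\Big\{\frac32,\frac{2d}{d+1}\Big\}\le C_0(\{\infty\})\le2 .$$

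The upper bound $\Lambda_p$ holds for every closed convex set, and we claim no novelty for it. The content of the theorem is that two covariates already make $\mathcal M$ as unfavourable as any convex set can be. We have not determined the exact value of $C_0(\{\infty\})$.

**Remark 3.1.** Chen et al. (2021) require a shape-enforcing operator to preserve order and to fix the functions which already have the desired shape. No such operator exists for $\mathcal M$. Indeed, $Q-r\le f\le Q+r$ would imply $Q-r\le Tf\le Q+r$, contradicting $C_0(\{\infty\})\ge3/2$.

**Remark 3.2.** If the norms are weighted by a covariate density which is bounded away from $0$ and $\infty$ on the cube, they change by factors which are bounded uniformly in $p$. The threshold in Theorem 3.1 and the growth in $N$ in Theorem 4.1 below are therefore the same for such dependent designs.

**Remark 3.3.** Like (2.3), our results concern guarantees which hold for all estimates and targets. They do not say that a particular estimator deteriorates at a fixed distribution. They also concern corrections which see only $f$. If bounds $\|f-Q\|_p\le r_p$ are known in advance, any element of $\mathcal M$ satisfying the same bounds has errors at most $2r_p$.

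## 4 Finitely many quantile levels

In applications the surfaces are computed at $N$ levels. We give the levels equal weights and identify a family $f(j|\mathbf x)$, $j=1,\dots,N$, with a function which is constant on the intervals $((j-1)/N,j/N)$. Let $\mathcal A^N$ and $\mathcal M^N$ be the corresponding subsets of $\mathcal A$ and $\mathcal M$. We denote by $C^N(P)$ the best constant in (1.2) for maps $T:\mathcal A^N\to\mathcal M^N$, all targets in $\mathcal M^N$ and all $p\in P$.

The following correction needs no tuning parameter and no bound on heteroscedasticity. For each $j<N$ put

$$u_k=S_kf(j+1|\cdot)-S_kf(j|\cdot),$$

and choose $t_1,\dots,t_d$ to minimize $\sum_k\int_0^1(t_k-u_k)^+dx_k$ subject to $\sum_kt_k=0$. The minimizers are quantiles of $u_1,\dots,u_d$ of a common order, so this is a one-dimensional search. Define

$$Tf(1|\mathbf x)=f(1|\mathbf x),\qquad Tf(j+1|\mathbf x)=Tf(j|\mathbf x)+\sum_{k=1}^d\big(u_k(x_k)-t_k\big)^+ . \tag{4.1}$$

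The result is additive and non-crossing, and a non-crossing input is left unchanged.

**Theorem 4.1.** *Let $d\ge2$ and $N\ge2$.*

*(a) We have*

$$\frac{(d-1)N}{4}-1\ \le\ C^N([1,\infty])\ \le\ 8dN,$$

*and the upper bound holds for the correction (4.1).*

*(b) Let $1\le p<q\le\infty$ and $\kappa=(q-p)/(q+p)$, with $\kappa=1$ for $q=\infty$. Then $C^N(\{p,q\})\ge N^\kappa/12-1$. If $d=2$, then also $C^N(\{p,q\})\le13N^\kappa$.*

All these constants are at least $1$, so the orders $dN$ and, for $d=2$, $N^\kappa$ are exact.

**Example 4.1.** With two covariates, controlling the $L^1$ and the $L^2$ error together costs a factor of order $N^{1/3}$. Controlling the $L^2$ and the uniform error costs a factor of order $N$, and by part (a) this holds for every fixed $d$. For $d\ge3$ and $q<\infty$ we have not proved that the exponent $\kappa$ is attained.

## 5 Appendix: proofs

We repeatedly use the following observation. Let $\varepsilon_p$ be the $L^p$ distance of $f$ from the class of targets. Then

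$$\|Tf-f\|_p\le K\varepsilon_p\quad\text{implies (1.2) for this } f \text{ with } C=K+1. \tag{5.1}$$

If some $\varepsilon_p$ vanishes, then $f\in\mathcal M$ and we take $Tf=f$. Exponents with $\varepsilon_p=\infty$ impose no condition and can be discarded. Note also that $C\ge1$ is necessary in (1.2), as one sees from $f=0$ and constant targets.

**Proof of Lemma 2.1:** Use the right-continuous versions of the increasing functions $Q_0$ and $M_kQ(\cdot|x_k)$. For $\alpha<\beta$ let

$$D_k(\alpha,\beta)=\operatorname*{ess\,sup}_{x_k}\{Q_k(\alpha|x_k)-Q_k(\beta|x_k)\}.$$

Since $Q_k$ is centered, $D_k\ge0$. Since the coordinates vary independently, monotonicity of $Q$ gives $\sum_kD_k(\alpha,\beta)\le Q_0(\beta)-Q_0(\alpha)$.

Let $V_k(\alpha,\beta)$ be the supremum of $\sum_iD_k(\alpha_{i-1},\alpha_i)$ over the partitions of $[\alpha,\beta]$. These sums increase under refinement. Hence $V_k$ is additive over adjacent intervals, and common refinements give $\sum_kV_k(\alpha,\beta)\le Q_0(\beta)-Q_0(\alpha)$.

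For $k<d$ let $\lambda_k$ have the increments $V_k$, and put $\lambda_d=Q_0-\sum_{k<d}\lambda_k$. The increments of every $\lambda_k$ lie between $D_k$ and the increments of $Q_0$, which proves the assertion. $\square$

**Proof of Theorem 3.1(a):** Integrating (2.4) over $\mathbf x'$ or over $\mathbf x$ shows that, for $Q\in\mathcal M_\gamma$ and $\gamma>0$,

$$\gamma\{Q_0(\beta)-Q_0(\alpha)\}\le Q(\beta|\mathbf x)-Q(\alpha|\mathbf x)\le\gamma^{-1}\{Q_0(\beta)-Q_0(\alpha)\}. \tag{5.2}$$

If $\gamma\ge1-1/d$, the first inequality implies that each $S_kQ$ is increasing. By (2.3) and (2.2), the correction (3.1) satisfies

$$\|Tf-Q\|_p\le\sum_k\|S_k(f-Q)\|_p\le(2d-1)\|f-Q\|_p .$$

This settles the case $m=d$. If $m=1$, apply (5.1) to an almost nearest point.

It remains to treat $2\le m<d$, where $\gamma\ge1/2$. Let $p_1,\dots,p_{m'}$, $m'\le m$, be the exponents for which the distance $\varepsilon_i$ of $f$ from $\mathcal M_\gamma$ is finite. Choose $Q^i\in\mathcal M_\gamma$ with $\|f-Q^i\|_{p_i}\le2\varepsilon_i$.

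We first give these approximations the common constant term $c=f_0^*$. By (2.2) and (2.3), $\|c-Q^i_0\|_{p_i}\le2\varepsilon_i$. By (5.2) we can write

$$Q^i(\alpha|\mathbf x)=G^i(Q_0^i(\alpha)|\mathbf x),$$

where $G^i(\cdot|\mathbf x)$ is defined on the range of $Q^i_0$ and has difference quotients in $[\gamma,1/\gamma]$. Extend $G^i$ by continuity to the closure of this range, linearly across its gaps, and with slope one beyond its ends. The bounds on the difference quotients persist, and $G^i(t|\cdot)$ is additive with integral $t$ for every real $t$.

Consequently $R^i(\alpha|\mathbf x)=G^i(c(\alpha)|\mathbf x)$ satisfies

$$R^i_0=c,\qquad R^i-\gamma c\in\mathcal M,\qquad \|f-R^i\|_{p_i}\le2\varepsilon_i+2\varepsilon_i/\gamma\le6\varepsilon_i .$$

Lemma 2.1, applied to $R^i-\gamma c$, gives increasing functions $\lambda^i_k$ with $\sum_k\lambda_k^i=(1-\gamma)c$ such that $R^i_k+\lambda^i_k$ is increasing. Thus each approximation uses only the fraction $1-\gamma$ of $c$. Because $m'(1-\gamma)\le1$, we can accommodate all of them by setting

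$$\lambda_k=\sum_{i=1}^{m'}\lambda_k^i+\frac{1-m'(1-\gamma)}{d}\,c .$$

Then $\sum_k\lambda_k=c$, and $R^i_k+\lambda_k$ is increasing for all $i$ and $k$. For $Tf=\sum_k(f_k+\lambda_k)^*$ we obtain from (2.3) and (2.2)

$$\|Tf-R^i\|_{p_i}\le\sum_k\|f_k-R^i_k\|_{p_i}\le12d\,\varepsilon_i .$$

Hence $\|Tf-f\|_{p_i}\le(12d+6)\varepsilon_i$ for every $i$, and (5.1) completes the proof. $\square$

**Proof of Theorem 3.1(b) and Corollary 3.1:** Choose $\tau\in(1/m,1-\gamma)$ and $\epsilon>0$ with $1-\tau\ge\gamma(1+\epsilon)$. We fix four infinitely differentiable functions:

- a $1$-periodic $\varphi$ with $-\tau\le\varphi'\le\epsilon$ and $\varphi'=-\tau$ on some interval;
- a $1$-periodic $w\ge0$ with $\int_0^1w=1$, which vanishes where $\varphi'\ne-\tau$;
- a function $\chi:[0,\infty)\to[0,1]$ which equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$;
- a probability density $\psi$ with compact support in $(0,1)$.

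Take distinct $p_1,\dots,p_m\in P$ and put $\theta_k=1/p_k$. For $t\downarrow0$ let $a_k=t^{\theta_k^2}$ and $b_k=t^{3-2\theta_k}$. Since $a_lb_l^\theta=t^{3\theta-\theta^2+(\theta-\theta_l)^2}$, we have

$$a_lb_l^{\theta_k}=o\big(a_kb_k^{\theta_k}\big)\qquad(l\ne k). \tag{5.3}$$

For $k=1,\dots,m$ define

$$g_k(\alpha|x_k)=a_k\,\chi\Big(\frac{x_k}{b_k}\Big)\varphi\Big(\frac{\alpha}{a_k}+\frac{x_k}{b_k}\Big),\qquad Q^k=\alpha+g_k,\qquad f=\alpha+\sum_{l=1}^mg_l .$$

Then $1-\tau\le\partial_\alpha Q^k\le1+\epsilon$, so $Q^k\in\mathcal M_\gamma$. The marginal effects of $f$ have derivatives at least $1-\tau-2\sum_lb_l$, which is positive for small $t$.

Suppose that $T$ satisfies (1.2), and write $H=Tf$. Since $\|g_l\|_{p_k}=O(a_lb_l^{\theta_k})$, relation (5.3) gives

$$\|H-Q^k\|_{p_k}\le C\sum_{l\ne k}\|g_l\|_{p_k}=o\big(a_kb_k^{\theta_k}\big). \tag{5.4}$$

We show that $H$ must therefore retain all $m$ oscillations, and that these force a crossing. For each $\alpha$, the function

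$$w_k(\alpha,x_k)=b_k^{-1}I\{x_k\le b_k\}\,w(\alpha/a_k+x_k/b_k)$$

is a probability density in $x_k$. Introduce the linear functionals

$$L_0(h)=-\int\psi'h_0\,d\alpha,\qquad L_k(h)=-\iint\partial_\alpha(\psi w_k)\,M_kh\;dx_k\,d\alpha .$$

Because $H$ is increasing and additive,

$$0\le-\iint\partial_\alpha\Big(\psi\prod_{k=1}^mw_k\Big)H\,d\mathbf x\,d\alpha=\sum_{k=1}^mL_k(H)-(m-1)L_0(H). \tag{5.5}$$

Integration by parts gives $L_k(Q^k)=1-\tau$. Moreover $|\partial_\alpha(\psi w_k)|\le c_1(a_kb_k)^{-1}I\{x_k\le b_k\}$ with $c_1$ independent of $t$. Hölder's inequality therefore yields

$$|L_k(H)-(1-\tau)|\le c_1\big(a_kb_k^{\theta_k}\big)^{-1}\|H-Q^k\|_{p_k}, \tag{5.6}$$

which tends to zero by (5.4). Finally $\|H-\alpha\|_1\le\|H-Q^1\|_{p_1}+\|g_1\|_1\to0$, so $L_0(H)\to1$. In the limit (5.5) reads $0\le1-m\tau$, a contradiction.

For the corollary use this construction with $m=2$, $p_1=p$ and $p_2=\infty$. Then $a_2b_2^{\theta_2}=1$ and $\|f-Q^2\|_\infty=O(a_1)\to0$. The bound (5.4) still holds for $k=1$, so (5.5) and (5.6) give $c_1\|Tf-Q^2\|_\infty\ge2\tau-1-o(1)$. $\square$

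**Proof of Theorem 3.2:** *Upper bounds.* For $p\in\{1,\infty\}$ take an almost nearest point and use the triangle inequality.

Let $1<p<\infty$. Each of the two losses is an $L^p$ norm, in the second case of $(M_1f,\dots,M_df)$ on a disjoint union of $d$ squares. In this space the elements $e=Q-f$, $Q\in\mathcal M$, of finite norm form a closed convex set. We may assume that it is nonempty and that its element $z$ of least norm is not zero. Then $\int|z|^{p-1}\operatorname{sign}(z)(e-z)\ge0$.

Under the probability density proportional to $|z|^p$, the variable $W=e/z$ therefore has $EW\ge1$. So $W-1$ is a convex combination of $W$ and $W-EW$, and (3.2) gives

$$\int_{z\ne0}|e-z|^p\le\Lambda_p^p\int_{z\ne0}|e|^p .$$

On $\{z=0\}$ we have $|e-z|=|e|$, and the upper bound follows.

*A construction for the lower bounds.* Split $(0,1)$ into consecutive intervals $I_0,\dots,I_{n+1}$, where $I_1,\dots,I_n$ have length $\delta$ and the outer two have equal length. Put $a=\sqrt\delta$, $A=[0,a]$ and

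$$\sigma_j(x_2)=(-1)^j\operatorname{sign}(x_2-\tfrac12),\qquad R_j=\{\mathbf x:\ x_1\in A,\ \sigma_j(x_2)=-1\}.$$

Let $f$ vanish on $I_0$, be constant in $\alpha$ on each $I_j$, and jump from $I_j$ to $I_{j+1}$ by

$$B\big(I\{x_1\notin A\}+I\{\sigma_j(x_2)=1\}\big)-s .$$

Below we choose $s$ and finitely many bounded $e\in\mathcal A$ which are constant in $\alpha$ on each $I_j$ and whose jump from $I_j$ to $I_{j+1}$ equals $s$ on $R_j$. For large $B$ all the functions $f+e$ belong to $\mathcal M$ and may serve as targets.

Suppose that $T$ has the constant $C$ in one of the two losses, and put $z=Tf-f$. Let $z(j,R)$ be the average of $z$ over $I_j\times R$, and let $t_j$ be the average of $\sigma_jM_2z$ over $I_j\times[0,1]$. Monotonicity of $Tf$ gives $z(j+1,R_j)-z(j,R_j)\ge s$, and additivity gives $z(j,R_{j-1})-z(j,R_j)=2t_j$. Summing, we find

$$2\sum_{j=1}^nt_j+z(n+1,R_n)-z(0,R_0)\ge(n+1)s. \tag{5.7}$$

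*The case $p<\infty$.* Fix $v\in\mathbb R^n$ with mean $\bar v>0$ and put $s=2n\bar v/(n+1)$. For each permutation $u$ of $v$ set

$$u_0=u_{n+1}=g_0=0,\qquad g_{j+1}=g_j+s-u_j-u_{j+1},\qquad e=u_j\sigma_j+g_jI\{x_1\in A\}\ \text{ on } I_j .$$

The jumps are as required, and $g_{n+1}=0$. Thus $e$ vanishes on the outer intervals, and both of its losses equal $\delta^{1/p}(\|v\|_{\ell_p}+o(1))$ as $\delta\to0$.

It follows that $\|z\|_p=O(\delta^{1/p})$. The two boundary terms in (5.7) are then $O((\delta/a)^{1/p})=o(1)$, so the mean $\bar t$ of $t=(t_1,\dots,t_n)$ satisfies $\bar t\ge\bar v-o(1)$.

On the other hand, Jensen's inequality gives

$$\|t-u\|_{\ell_p}\le\delta^{-1/p}\|M_2(z-e)\|_p\le C\|v\|_{\ell_p}+o(1).$$

Equivalently, every permutation of $t$ is this close to $v$, and hence so is their average $\bar t\mathbf 1$. Passing to a limit point, we obtain $r\ge\bar v$ with $\|r\mathbf 1-v\|_{\ell_p}\le C\|v\|_{\ell_p}$. The same inequality holds for $r=0$, and by convexity for $r=\bar v$.

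Since $n$ and $v$ are arbitrary and step functions are dense in $L^p[0,1]$, the sharpness of (3.2) gives $C\ge\Lambda_p$.

*The case $p=\infty$.* Take $s=2$. For $1\le i\le n$ and a real number $y$, put

$$e=\sigma_j+\operatorname{sign}(j-i)I\{x_1\in A\}\ \text{ on } I_j\ (j\neq i),\qquad e=y\,I\{x_1\notin A\}\ \text{ on } I_i .$$

The jumps are again as required, and $M_2e=y(1-a)$ on $I_i$.

For the marginal loss use $y=\pm1$. Then $|e|_\infty\le1+a$, and comparing $z$ with both choices gives $t_i\le C(1+a)-(1-a)$. For the supremum norm use $y=\pm2$. Then $\|e\|_\infty=2$ and $t_i\le2C-2(1-a)$.

In either case the boundary terms in (5.7) are bounded uniformly in $n$ and $\delta$. Letting $\delta\to0$ and then $n\to\infty$ yields $C\ge2$ and $C\ge3/2$, respectively.

It remains to prove the bound $2d/(d+1)$. Let $\zeta=\operatorname{sign}(\alpha-\frac12)$, $\xi_0=1$, $\xi_k=\operatorname{sign}(x_k-\frac12)$ and

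$$f=\zeta\Big\{\sum_{k=1}^d(1-\xi_k)-1\Big\}.$$

Then $f+\zeta\xi_k\in\mathcal M$ for $k=0,\dots,d$. Put $z=Tf-f$ and $u_k=\iint z\zeta\xi_k$. By additivity, the average of $\zeta z$ over a set on which all the signs $\xi_k$ are prescribed equals $\sum_{k=0}^du_k\xi_k$. Monotonicity of $Tf$ on the set where they are all positive gives $\sum_ku_k\ge1$. Maximizing the absolute value of the average of $\zeta z-\xi_k$ over these sets gives

$$C\ge\|z-\zeta\xi_k\|_\infty\ge|1-u_k|+\sum_{l\ne k}|u_l|\ge1-2u_k+\sum_{l=0}^du_l .$$

Averaging over $k$ shows that $C\ge2d/(d+1)$. $\square$

**Proof of Theorem 4.1:** *The upper bound in (a).* Fix $j$, and write $\|\cdot\|$ for the $L^p$ norm in the covariates. A minimizer $(t_k)$ exists, because the criterion is continuous and coercive on $\{\sum_kt_k=0\}$. Moving a small amount from $t_k$ to $t_l$ shows that the measure of $\{u_k<t_k\}$ is at most that of $\{u_l\le t_l\}$.

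Let $\pi$ be the largest measure among the sets $\{u_k<t_k\}$. The increment in (4.1) exceeds that of $f$ by $\sum_k(t_k-u_k)^+$, which vanishes if $\pi=0$. If $\pi>0$, then for any numbers $s_k$ with sum zero,

$$\|(t_k-u_k)^+\|\le\|(s_k-u_k)^+\|+(t_k-s_k)^+\pi^{1/p},\qquad (s_k-t_k)^+\pi^{1/p}\le\|(s_k-u_k)^+\| .$$

Since $\sum_k(t_k-s_k)^+=\sum_k(s_k-t_k)^+$, we obtain in both cases

$$\sum_k\|(t_k-u_k)^+\|\le2\sum_k\|(s_k-u_k)^+\| . \tag{5.8}$$

For $Q\in\mathcal M^N$, the increments $U_k$ of $S_kQ$ satisfy $\sum_k\operatorname{ess\,inf}U_k\ge0$. We can therefore choose $s_k\le U_k$, so that $(s_k-u_k)^+\le|U_k-u_k|$. By (2.2), the right side of (5.8) is then at most

$$2(2d-1)\big\{\|(f-Q)(j|\cdot)\|+\|(f-Q)(j+1|\cdot)\|\big\}.$$

Summation over $j$ gives $\|Tf-f\|_p\le4(2d-1)N\|f-Q\|_p$, and hence (1.2) with $C=8dN$.

*The lower bounds.* Let $1\le l\le d-1$ and $a,b\in(0,1]$. Let $\sigma$ equal $1$ on $[0,b/2)$, $-1$ on $[b/2,b]$ and $0$ elsewhere. At level $j$ put

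$$g=-2lj\,I\{x_1\le a\},\qquad h=(-1)^j\sum_{k=2}^{l+1}\sigma(x_k),\qquad f=2lj+g+h .$$

Both $f-g$ and $f-h$ belong to $\mathcal M^N$. If $T$ has the constant $C$ for $p$ and $q$, then $z=Tf-f$ satisfies

$$\|z\|_p\le(C+1)\,2lNa^{1/p},\qquad\|z\|_q\le(C+1)\|h\|_q . \tag{5.9}$$

On the set $R_j=\{x_1\le a,\ \sigma(x_2)=\dots=\sigma(x_{l+1})=(-1)^j\}$, the function $f$ drops by $2l$ from level $j$ to level $j+1$. The average of $z(j+1|\cdot)-z(j|\cdot)$ over $R_j$ is therefore at least $2l$.

Multiply these inequalities by $\omega_j=j(N-j)$ and add them. The lower bounds sum to $l(N^3-N)/3\ge lN^3/4$. On the other side write $z=M_1z+\sum_{k\ge2}z_k$ and bound the terms separately:

- By summation by parts and $|\omega_j-\omega_{j-1}|\le N$, the term $M_1z$ contributes at most $N^2a^{-1/q}\|z\|_q$.
- For $2\le k\le l+1$, the function $z_k(j|\cdot)$ is averaged at most once over each half of $[0,b]$. Since $\omega_j\le N^2/4$, the term $z_k$ contributes at most $\frac12N^3b^{-1/p}\|z_k\|_p\le N^3b^{-1/p}\|z\|_p$.
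- The remaining components have average zero.

Together with (5.9) this yields

$$\frac1{4(C+1)}\le\frac{\|h\|_q}{lNa^{1/q}}+2lN\Big(\frac ab\Big)^{1/p}. \tag{5.10}$$

For (b) take $l=b=1$ and $a=N^{-2/(1/p+1/q)}$. The right side of (5.10) then equals $3N^{-\kappa}$.

For (a) take $l=d-1$, $p=1$, $q<\infty$ and $a=\epsilon b$. As $b\to0$ we have $\|h\|_q^q\sim lb$, so the right side tends to $(l/\epsilon)^{1/q}/(lN)+2lN\epsilon$. Letting $q\to\infty$ and then $\epsilon\to0$ gives $C+1\ge(d-1)N/4$.

*The upper bound in (b).* Let $d=2$. We may assume that the distances $\varepsilon_p,\varepsilon_q$ of $f$ from $\mathcal M^N$ are positive and finite. Choose $Q,Q'\in\mathcal M^N$ with $\|f-Q\|_p\le\frac43\varepsilon_p$ and $\|f-Q'\|_q\le\frac43\varepsilon_q$. By (2.2), the functions $e_k=S_k(Q-f)$ and $e_k'=S_k(Q'-f)$ satisfy

$$\|e_k\|_p\le a:=2\varepsilon_p,\qquad\|e_k'\|_q\le b:=2\varepsilon_q .$$

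Lemma 2.1, applied to $Q'$ and $Q$, provides a splitting $f=h_1(j|x_1)+h_2(j|x_2)$ and a vector $\mu\in\mathbb R^N$ such that

$$h_1+e_1',\qquad h_2+e_2',\qquad h_1+\mu+e_1,\qquad h_2-\mu+e_2$$

are all increasing.

We now compress $\mu$, an idea related to proximity arguments in linear and integer programming [see Cook, Gerards, Schrijver and Tardos (1986)]. Fix $\eta>0$. Order the values of $\mu$, shorten every gap longer than $2\eta$ to $2\eta$, and let $\nu_j$ be the new position of $\mu_j$. For all $i,j$,

$$\nu_j-\nu_i\ge\min\{\mu_j-\mu_i,\,2\eta\},\qquad|\nu_j-\nu_i|\le2(N-1)\eta, \tag{5.11}$$

and the same holds for $(-\mu,-\nu)$.

Put $E=(|e_1'|-\eta)^+$ and $W=E+\min\{|e_1|,2N\eta\}$, and suppress the argument $x_1$. For $i<j$ we have the two bounds

$$h_1(i)-h_1(j)\le\mu_j-\mu_i+|e_1(i)|+|e_1(j)|,\qquad h_1(i)-h_1(j)\le2\eta+E(i)+E(j).$$

Combining them with (5.11) gives

$$h_1(i)+\nu_i-h_1(j)-\nu_j\le E(i)+E(j)+\min\{|e_1(i)|+|e_1(j)|,\,2N\eta\}\le W(i)+W(j).$$

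Hence the increasing function $G_1(j)=\max_{i\le j}\{h_1(i)+\nu_i-W(i)\}$ satisfies $|G_1-h_1-\nu|\le W$.

Let $K=(2N)^\kappa$. If $q<\infty$, choose $\eta^{q-p}=b^q/(Ka)^p$. Then

$$\|E\|_p^p\le\eta^{p-q}b^q=(Ka)^p,\qquad\big\|\min\{|e_1|,2N\eta\}\big\|_q^q\le(2N\eta)^{q-p}a^p=(Kb)^q .$$

If $q=\infty$, choose $\eta=b$, so that $E=0$ and $2N\eta=Kb$. In both cases $\|W\|_p\le(1+K)a$ and $\|W\|_q\le(1+K)b$.

Construct $G_2$ in the same way from $h_2-\nu$, and put $Tf=G_1+G_2$. Then $\|Tf-f\|_r\le4(1+K)\varepsilon_r$ for $r=p,q$, and (5.1) gives

$$C^N(\{p,q\})\le5+4(2N)^\kappa\le13N^\kappa. \qquad\square$$

## References

H.D. Bondell, B.J. Reich, H. Wang (2010). Noncrossing quantile regression curve estimation. Biometrika 97, 825-838.

X. Chen, V. Chernozhukov, I. Fernández-Val, S. Kostyshak, Y. Luo (2021). Shape-enforcing operators for generic point and interval estimators of functions. J. Mach. Learn. Res. 22. arXiv:1809.01038.

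V. Chernozhukov, I. Fernández-Val, A. Galichon (2009). Improving point and interval estimators of monotone functions by rearrangement. Biometrika 96, 559-575.

V. Chernozhukov, I. Fernández-Val, A. Galichon (2010). Quantile and probability curves without crossing. Econometrica 78, 1093-1125.

W. Cook, A.M.H. Gerards, A. Schrijver, É. Tardos (1986). Sensitivity theorems in integer linear programming. Math. Programming 34, 251-264.

J.G. De Gooijer, D. Zerom (2003). On additive conditional quantiles with high-dimensional covariates. J. Amer. Statist. Assoc. 98, 135-146.

H. Dette, R. Scheder (2007). Non-crossing marginal effects in additive quantile regression. Preprint, Ruhr-Universität Bochum.

H. Dette, S. Volgushev (2008). Non-crossing non-parametric estimates of quantile curves. J. Roy. Statist. Soc. Ser. B 70, 609-627.

C. Franchetti (1990). The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant. Boll. Un. Mat. Ital. B (7) 4, 803-821.

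J. Horowitz, S. Lee (2005). Nonparametric estimation of an additive quantile regression model. J. Amer. Statist. Assoc. 100, 1238-1249.

Y.K. Lee, E. Mammen, B.U. Park (2010). Backfitting and smooth backfitting for additive quantile models. Ann. Statist. 38, 2857-2883.

G.G. Lorentz (1953). An inequality for rearrangements. Amer. Math. Monthly 60, 176-179.

E. Mammen, J.S. Marron, B.A. Turlach, M.P. Wand (2001). A general projection framework for constrained smoothing. Statist. Sci. 16, 232-248.

T.F. Móri (2009). Sharp inequalities between centered moments. J. Inequal. Pure Appl. Math. 10, Article 99.

E. Shargorodsky, T. Sharia (2020). Sharp estimates for conditionally centred moments and for compact operators on $L^p$ spaces. arXiv:2008.06925.

Y. Yang, S.T. Tokdar (2017). Joint estimation of quantile planes over arbitrary predictor spaces. J. Amer. Statist. Assoc. 112, 1107-1120.
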